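# Exact Convergence of Testing Error for Stochastic Gradient Methods without Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a hard margin condition, regularized stochastic gradient descent on the square loss has an exponentially small excess testing error. We determine what happens without regularization. With noisy labels and continuous inputs, exponential convergence is lost. For a constant step-size with averaging, the excess error is $\exp(-(c+o(1))\,n^{2/3}\log n)$ in finite dimension, with an explicit $c$, and $\exp(-n^{2/3+o(1)})$ for the Gaussian kernel and other smooth kernels. The exact rate comes from a large deviation principle for Polyak–Ruppert averaging, whose speed is sublinear although the data are bounded. No non-increasing sequence of step-sizes restores exponential convergence, whatever the averaging scheme. In finite dimension, one fixed schedule with warm restarts does, without any tuning.

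## 1. Introduction

Stochastic gradient descent (SGD) trains a classifier by decreasing a convex *loss*, but the classifier is judged by its *error*, the probability of a wrong label on unseen data. The two can converge at very different speeds. Suppose that the conditional probabilities of the labels stay away from $1/2$. The excess loss still decays polynomially in the number $n$ of observations, while the excess error of suitable batch estimators decays exponentially (Koltchinskii and Beznosova, 2005; Audibert and Tsybakov, 2007; Vigogna et al., 2022).

Pillaud-Vivien, Rudi and Bach (2018) showed that one pass of averaged SGD on the square loss also converges exponentially. Their result was extended to other losses (Nitanda and Suzuki, 2019) and to random features (Yashima et al., 2021). All these analyses of SGD use a ridge penalty, whose weight is fixed and must suit the unknown distribution. Pillaud-Vivien et al. observed fast convergence without the penalty as well, and left its analysis open.

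One would expect the penalty to be only a convenience of the proof, at least in finite dimension. There the loss is strongly convex, and ordinary least squares has exponentially small deviations for bounded data. Moreover, averaged SGD with slowly decreasing steps has the same Gaussian limit as ordinary least squares (Polyak and Juditsky, 1992).

This expectation is wrong, already in dimension two. For linear classification with margin $\delta$, the average $\bar g_n$ of the iterates with constant step-size $\gamma$ satisfies
$$\log \mathbb E\big[\mathcal R(\bar g_n)-\mathcal R^*\big]\;\sim\;-\Big(\frac{(2-\gamma)\,\delta^2}{12\,\gamma}\Big)^{1/3}\,n^{2/3}\log n, \tag{1}$$
under a nondegeneracy condition on the inputs and the noise. Here $\mathcal R-\mathcal R^*$ is the excess error. The constant depends on the distribution only through $\delta$.

The cause is a single long excursion of the iterates. An input almost orthogonal to the current iterate exerts no restoring force, and its label can increase the squared norm by a constant. After $N$ such inputs in a row, the norm is of order $\sqrt N$ and the average has moved by about $N^{3/2}/n$. Hence $N\approx n^{2/3}$ unlucky observations, each of probability about $n^{-1/3}$, are enough to change a prediction.

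Section 2 sets up the problem, and Section 3 gives examples and discusses earlier work. Section 4 contains the deviation results for least squares, which Section 5 applies to classification. Section 6 lists what remains open. The proofs of the theorems are in the Appendix.

**Main contributions.** (a) Theorem 1 is a large deviation principle for averaged least-squares SGD, for all step-sizes $\gamma k^{-\alpha}$ with $0\le\alpha<1$. It yields (1). (b) Theorem 4 shows that the exponent $2/3$ also governs smooth kernels in infinite dimension. (c) Theorem 5 rules out exponential convergence for *every* non-increasing schedule and *every* weighted average, and shows that in finite dimension a universal non-monotone schedule achieves it.

## 2. Problem Set-up

### 2.1 Generic assumptions

Let $\mathcal H$ be a separable reproducing kernel Hilbert space with norm $\|\cdot\|$, whose kernel equals one on the diagonal. We identify an input with its feature vector. Thus $x$ is a unit vector of $\mathcal H$, and $g(x)=\langle g,x\rangle$.

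Let $\rho$ be the law of $(x,y)$, let $\rho_X$ be the law of $x$, with support $\mathcal S$, and let $\Sigma=\mathbb E[x\otimes x]$. The norms $\|\cdot\|_{L_2}$ and $\|\cdot\|_\infty$ refer to $\rho_X$ and $\mathcal S$.

**(A1)** The observations $(x_k,y_k)$ are i.i.d. with law $\rho$, with $\|x\|=1$ and $|y|\le1$. The loss $\mathbb E(y-g(x))^2$ has a minimizer $g_*\in\mathcal H$, so that $\mathbb E[yx]=\Sigma g_*$.

For classification we add the margin condition.

**(A2)** $y\in\{-1,1\}$, $\mathbb E(y|x)=g_*(x)$, and $\delta:=\inf_{x\in\mathcal S}|g_*(x)|>0$.

This is the setting of Proposition 1 of Pillaud-Vivien et al. (2018), in which regularized SGD converges exponentially.

### 2.2 The unregularized recursion

Given deterministic step-sizes $\gamma_k\in(0,1]$, let
$$g_0=0,\qquad g_k=g_{k-1}+\gamma_k\big(y_k-g_{k-1}(x_k)\big)x_k. \tag{2}$$
For a fixed $\tau\in[0,1)$, put
$$\bar g_n=\frac1m\sum_{k=n_0}^n g_k,\qquad n_0=\lfloor\tau n\rfloor,\quad m=n-n_0+1.$$
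This is the full average if $\tau=0$, and a tail average otherwise.

The following identity is of a kind long used for the least-mean-squares algorithm (see Cesa-Bianchi et al., 1996). Set $a_k=\gamma_k/(2-\gamma_k)$ and $\kappa_k=(1-\gamma_k)/(2-\gamma_k)\in[0,1/2]$.

**Lemma 1.** *The distance between two runs of (2), started at different points and fed the same data, is non-increasing. Moreover,*
$$\|g_k\|^2-\|g_{k-1}\|^2=a_ky_k^2-\gamma_k(2-\gamma_k)\big(g_{k-1}(x_k)-\kappa_ky_k\big)^2. \tag{3}$$
*In particular $\|g_k\|^2\le\sum_{i\le k}\gamma_i\le k$, and*
$$\|g_k\|^2-\|g_{k-1}\|^2\le\min\Big\{a_k,\ \gamma_k\big(2-\tfrac12 g_{k-1}(x_k)^2\big)\Big\}. \tag{4}$$

*Proof.* The operator $I-\gamma_kx_k\otimes x_k$ has norm at most one. With $e=y_k-g_{k-1}(x_k)$, the increment of the squared norm is $2\gamma_key_k-\gamma_k(2-\gamma_k)e^2$. Completing the square gives (3). For (4), use $a_k\le\gamma_k$ and $(f-\kappa_ky_k)^2\ge f^2/2-1/4$. ∎

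### 2.3 From deviations to testing error

Let $\mathcal R(g)=\mathbb P(\operatorname{sign}g(x)\ne y)$, let $\mathcal R^*$ be the Bayes risk, and write $\operatorname{Err}(\hat g)=\mathbb E[\mathcal R(\hat g)-\mathcal R^*]$. Under (A2), a wrong sign at $x$ costs $|g_*(x)|\in[\delta,1]$. For an independent test point $x$, we therefore have
$$\delta\,\mathbb P\big(g_*(x)\hat g(x)<0\big)\le\operatorname{Err}(\hat g)\le\mathbb P\big(|\hat g(x)-g_*(x)|\ge\delta\big). \tag{5}$$

## 3. Concrete Examples and Related Work

We use three further conditions, in different combinations. The first asks that both labels occur along some arc of inputs.

**(A3)** There are a map $z$ from $[0,1]$ to the unit sphere of $\mathcal H$, with a nonzero derivative at $0$, and constants $c_0,D>0$, such that
$$\mathbb P\big(\|x-z(s)\|\le r,\ y=\sigma\big)\ge c_0r^D\qquad\text{for all }s\in[0,1],\ r\in(0,1],\ \sigma=\pm1.$$

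**(A4)** $\mathcal H=\mathbb R^d$ with $d\ge2$, and $x$ has a bounded density on the unit sphere.

**(A5)** For some $C_\infty$ and all $f\in\mathcal H$, $\ \|f\|_\infty\le C_\infty\|f\|_{L_2}^{2/3}\|f\|^{1/3}$.

Under (A4), $\Sigma$ is invertible, and there is $C_0$ such that
$$\mathbb P\big(|u(x)|\le\varepsilon\big)\le C_0\varepsilon\qquad\text{for all unit vectors }u\text{ and all }\varepsilon>0. \tag{6}$$
In this setting, we call a point of the sphere **noisy** if it has a neighborhood on which the density is bounded below and, for each $\varepsilon>0$, so are $\mathbb P(y\ge1-\varepsilon\,|\,x)$ and $\mathbb P(y\le-1+\varepsilon\,|\,x)$. All these lower bounds are meant to be positive.

**Example 1 (halfspaces).** Fix $0<\mu<1/\sqrt2$ and $0<\theta\le1$. Let $x$ be uniform on the part of the sphere where $|x^{(1)}|\ge\mu$, and let $y=\pm1$ with $\mathbb E(y|x)=\theta x^{(1)}$. Then (A1)–(A4) hold with $\delta=\theta\mu$. The margin is attained at $(\mu,\sqrt{1-\mu^2},0,\dots)$, which is orthogonal to the noisy point $(\sqrt{1-\mu^2},-\mu,0,\dots)$.

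**Example 2 (smooth kernels).** Let the raw inputs be supported on finitely many disjoint closed balls of $\mathbb R^p$, with a density bounded below. Take the Gaussian kernel, or a Matérn kernel whose space is $W^{s,2}$ with $s>3p/2$. Assume (A1), (A2), and that $|g_*|<1$ somewhere on the support.

The feature map is continuously differentiable with nonzero directional derivatives, so a short segment gives (A3). Condition (A5) follows from the Gagliardo–Nirenberg inequality on each ball, $\|f\|_\infty\le C\|f\|_{L_2}^{1-p/2s}\|f\|_{W^{s,2}}^{p/2s}$. For the Gaussian kernel, we use that its space embeds in every $W^{s,2}$. With a Matérn kernel, the example includes separated classes whose labels are flipped with a constant probability in $(0,1/2)$.

**Deviations of SGD.** Bach and Moulines (2013) bound the $p$-th moment of the excess loss of (2) for step-sizes of order $1/p$, which gives polynomial tails for a fixed step-size. Mou et al. (2020), Durmus et al. (2022) and Merad and Gaïffas (2023) prove high-probability upper bounds for averaged iterates. Bajović et al. (2022) study large deviations at speed $n$ for the last iterate with steps of order $1/k$. They assume that the gradient noise is sub-Gaussian uniformly in the iterate, which fails for (2) because the noise grows with $\|g_k\|$. For the subgradient method, van Parys (2026) compares schedules through their failure exponents, using changes of measure as we do in Appendix D.

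**Long excursions.** That a single excursion can produce large deviations at sublinear speed is known for reflected random walks and diffusions (Duffy and Meyn, 2010; Nickelsen and Touchette, 2018; Bazhba et al., 2022). We are not aware of such a result for SGD. Some richness of the inputs is needed: with finitely many possible observations and a constant step-size, every orbit of (2) is bounded (Meshulam, 1996; Bauschke and Tran, 2026).

## 4. Stochastic Gradient Descent for Least Squares

No margin condition is used in this section.

### 4.1 Large deviations of averaged SGD

Let $\gamma_k=\gamma k^{-\alpha}$, with $\gamma\in(0,1]$ and $\alpha\in[0,1)$. Put $a=\gamma/(2-\gamma)$ if $\alpha=0$ and $a=\gamma/2$ otherwise, so that $a_k\sim ak^{-\alpha}$. Define
$$\begin{aligned}
\beta&=\frac{2+\alpha}3, & T(r)&=\Big(\frac{3(1-\tau)\tau^{\alpha/2}\,r}{2\sqrt a}\Big)^{2/3} &&\text{if }\tau>0,\\
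\beta&=\frac2{3-\alpha}, & T(r)&=\Big(\frac{(3-\alpha)\sqrt{1-\alpha}\;r}{2\sqrt a}\Big)^{2/(3-\alpha)} &&\text{if }\tau=0,
\end{aligned}$$
and set $s_n=n^\beta\log n$ and $I(r)=(1-\beta)T(r)$.

**Theorem 1 (large deviation principle).** *Assume (A1) and (A4).*

*(i) For every $r>0$,*
$$\limsup_{n\to\infty}\frac1{s_n}\log\mathbb P\big(\|\bar g_n-g_*\|\ge r\big)\le-I(r).$$

*(ii) If $v\neq0$ is orthogonal to a noisy point, then for every $\varepsilon>0$,*
$$\liminf_{n\to\infty}\frac1{s_n}\log\mathbb P\big(\|\bar g_n-g_*-v\|<\varepsilon\big)\ge-I(\|v\|).$$

*In particular, if every point of the sphere is noisy, then $\bar g_n-g_*$ satisfies the large deviation principle with speed $s_n$ and rate function $v\mapsto I(\|v\|)$.*

Three comments are in order.

- We always have $\beta<1$. For every $\alpha\in[0,1)$, averaged SGD thus has much heavier tails than ordinary least squares.
- The rate function involves neither the dimension, nor $\Sigma$, nor the variance of the noise.
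- The proof (Appendix A) shows that a deviation of size $r$ requires about $T(r)n^\beta$ iterates of norm $n^{1-\beta+o(1)}$. By (4), almost all of them must be followed by a nearly orthogonal input, and each such input has probability $n^{-(1-\beta)+o(1)}$.

### 4.2 A dimension-free deviation inequality

For $v\in\mathcal H$ and $t\ge1$, let
$$\omega_n(v,t)=\sup_{\|f\|^2\le\gamma t}\ \frac{|\langle v,f\rangle|}{1+\frac nt\,q(f)},\qquad q(f)=\mathbb E\min\{f(x)^2,1\}.$$

**Theorem 2 (constant step-size).** *Assume (A1), $\mathbb E(y|x)=g_*(x)$ and $\gamma_k=\gamma$. For all $n\ge1$, $t\ge1$ and $v\in\mathcal H$, with probability at least $1-3e^{-t}$,*
$$|\langle v,\bar g_n-g_*\rangle|\le\frac{28}{1-\tau}\Big(\sqrt2+\frac{\|g_*\|}{\sqrt{\gamma t}}\Big)\,\omega_n(v,t).$$

The step-size does not depend on the confidence level, and no strong convexity is needed. The truncation in $q$ reflects the excursions: the cost of avoiding the inputs where $f$ is large depends only on their probability, and not on the size of $f$ there.

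### 4.3 Warm restarts

Schedules that periodically return to a large step-size are common in practice (Loshchilov and Hutter, 2017). We use the following one, which has no parameter:
$$\gamma_1=1,\qquad\gamma_{P+j}=\min\Big\{1,\frac{e^{P/j}}P\Big\}\quad\text{for }P\in\{1,2,4,\dots\}\text{ and }1\le j\le P. \tag{7}$$
Let $\tilde g_n=g_{2^{\lfloor\log_2n\rfloor}}$ be the iterate at the end of the last completed cycle.

**Theorem 3 (exponential deviations).** *Assume (A1) and (A4), and use (7). For every $r>0$ there is $c>0$ such that $\mathbb P(\|\tilde g_n-g_*\|\ge r)\le e^{-cn}$ for all large $n$.*

The early steps of a cycle are so large that an excursion survives them only with exponentially small probability. The late steps are too small to start a new one.

## 5. Convergence Rates for the Classification Error

### 5.1 Averaged and tail-averaged SGD

**Theorem 4.** *Assume (A1) and (A2).*

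*(i) Assume (A4), and that $|g_*(x_0)|=\delta$ for some $x_0\in\mathcal S$ orthogonal to a noisy point. For $\gamma_k=\gamma k^{-\alpha}$ with $\alpha\in[0,1)$,*
$$\log\operatorname{Err}(\bar g_n)\sim-I(\delta)\,n^\beta\log n.$$

*(ii) Assume (A3) and (A5), in any dimension, and let $\gamma_k=\gamma$. There are $c,C>0$ such that for all large $n$,*
$$\exp\big(-Cn^{2/3}\log n\big)\le\operatorname{Err}(\bar g_n)\le\exp\big(-cn^{2/3}\big).$$
*The lower bound does not use (A5), and the upper bound does not use (A3).*

Part (i) covers Example 1, and gives (1) when $\alpha=\tau=0$. Part (ii) covers Example 2. It shows that no amount of smoothness of the kernel pushes the exponent above $2/3$.

### 5.2 Arbitrary step-sizes and averages

**Theorem 5.** *Assume (A1) and (A2).*

*(i) Assume (A3). Let $(\gamma_k)$ be any non-increasing sequence in $(0,1]$, and let $\hat g_n=\sum_{k=1}^nw_{n,k}g_k$, with any deterministic weights $w_{n,k}\ge0$ summing to one. Then*
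$$\limsup_{n\to\infty}\frac1n\log\operatorname{Err}(\hat g_n)=0.$$

*(ii) Assume (A4) and use (7). There is $c>0$ such that $\operatorname{Err}(\tilde g_n)\le e^{-cn}$ for all large $n$.*

- Part (i) holds for each fixed distribution, even if the steps and weights are chosen with knowledge of it. It includes the last iterate, and steps of order $1/k$ with any constant.
- The estimator $\tilde g_n$ is itself a weighted average of the kind allowed in (i). On Example 1, the schedule (7) therefore achieves a rate that no non-increasing schedule can.
- The ridge penalty of Pillaud-Vivien et al. (2018) cannot simply be dropped. It keeps the iterates in a fixed ball, which prevents the excursions.

## 6. Conclusion

For smooth problems with noisy labels, the testing error of plain averaged SGD converges at a stretched-exponential rate, which we have computed exactly in finite dimension. Decreasing the step-size never makes the rate exponential, whereas restarting it does in finite dimension.

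Several questions remain. (a) In infinite dimension, our bounds on $\log\operatorname{Err}$ differ by a factor $\log n$. (b) Our lower bounds need label noise and a differentiable feature map. They do not cover the noiseless experiments with the exponential kernel in Pillaud-Vivien et al. (2018). (c) We have treated only the square loss.

## Organization of the Appendix

- **A.** *Large deviations of averaged SGD* proves Theorem 1.
- **B.** *The dimension-free inequality* proves Theorem 2.
- **C.** *Warm restarts* proves Theorem 3.
- **D.** *Two changes of measure* gives lower bounds valid for all step-sizes and weights.
- **E.** *Classification error* proves Theorems 4 and 5.

Throughout, $\mathcal F_k$ is generated by the first $k$ observations. The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences.

## A. Large deviations of averaged SGD

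We take $n$ large, and run (2) for one extra step, up to time $n+1$. An event is *negligible* if its probability is $O(e^{-Ks_n})$ for every $K$. Put
$$M=\log n,\qquad L=e^{\sqrt{\log n}},\qquad b=n^{1-\beta},\qquad B=\frac b{(\log n)^3},\qquad\bar N=n^\beta(\log n)^2,$$
and write $V_k=\|g_k\|^2$ and $A_j=\sum_{i=1}^ja_{n_0+i}$.

If $j\to\infty$ with $j=o(n)$, then $A_j\sim a(\tau n)^{-\alpha}j$ when $\tau>0$, and $A_j\sim aj^{1-\alpha}/(1-\alpha)$ when $\tau=0$. By the definitions of $\beta$ and $T$, it follows that for fixed $t,r>0$,
$$A_{\lceil tn^\beta\rceil}\asymp b^2,\qquad\frac1m\sum_{j\le T(r)n^\beta}\sqrt{A_j}\longrightarrow r. \tag{8}$$

### A.1 Few iterates are large

The first step is a drift argument in the style of Hajek (1982). Let $N_M=\#\{k\le n:\|g_k\|>M\}$ and $\mathcal E=\{N_M\le\bar N\}$.

**Lemma 2.** *The complement of $\mathcal E$ is negligible, and $\mathbb P(\|g_{n_0}\|>M)\le2/n$.*

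*Proof.* Let $U_k=\exp\big((V_k-M^2)/\gamma_{k+1}\big)$. For $k\ge1$, we have $V_k\le\gamma k^{1-\alpha}/(1-\alpha)$ and $0\le\gamma_{k+1}^{-1}-\gamma_k^{-1}\le\alpha k^{\alpha-1}/\gamma$. Together with (4), this gives
$$U_k\le U_{k-1}\exp\Big(2+\frac\alpha{1-\alpha}-\frac12g_{k-1}(x_k)^2\Big).$$
By (6),
$$\mathbb E\,e^{-g(x)^2/2}=\int_0^\infty se^{-s^2/2}\,\mathbb P(|g(x)|\le s)\,ds\le\frac C{\|g\|}.$$
Hence $\mathbb E[U_k|\mathcal F_{k-1}]\le C'U_{k-1}/\max(1,\|g_{k-1}\|)$ for a constant $C'\geq 1$. If $\|g_{k-1}\|<3C'$, then $C'U_{k-1}\le C'e^{9C'^2-M^2}\le1/n$. In all cases, therefore,
$$\mathbb E[U_k|\mathcal F_{k-1}]\le U_{k-1}/3+1/n.$$
By induction $\mathbb EU_k\le2/n$, which proves the second claim.

Since $1+U/3\le\frac23(1+U)$ for $U\ge1$, the process
$$(1+U_k)\,(3/2)^{\#\{j<k:\|g_j\|>M\}}\,(1+1/n)^{-k}$$
is a supermartingale. At $k=n+1$, this gives $\mathbb E(3/2)^{N_M}\le8$. Thus $\mathbb P(\mathcal E^c)\le8(2/3)^{\bar N}$, and $\bar N/s_n\to\infty$. ∎

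### A.2 Only very large iterates matter

Call an index $k$ *high* if $\|g_k\|>B$. Let $\mathcal G_\varepsilon$ be the event that $\mathcal E$ holds and
$$\Big\|\bar g_n-g_*-\frac1m\sum_{n_0\le k\le n,\ k\text{ high}}g_k\Big\|\le\varepsilon.$$

**Lemma 3.** *For each $\varepsilon>0$, the complement of $\mathcal G_\varepsilon$ is negligible.*

*Proof.* Let $J=\{k\in[n_0,n]:\|g_k\|\le M\}$. On $\mathcal E$, the vector above differs from $m^{-1}\sum_{k\in J}(g_k-g_*)$ by at most $\bar N(B+\|g_*\|)/m=o(1)$. As $\Sigma$ is invertible, it suffices to control the sum over $J$ of
$$\Sigma(g_k-g_*)=\frac{g_k-g_{k+1}}{\gamma_{k+1}}+D_{k+1},\qquad D_{k+1}=\big(y_{k+1}-g_k(x_{k+1})\big)x_{k+1}+\Sigma(g_k-g_*). \tag{9}$$

The terms $D_{k+1}\mathbf 1\{\|g_k\|\le M\}$ are martingale differences bounded by $2(1+M)$. By Azuma's inequality in each coordinate, for each $\eta>0$ their sum has norm above $\eta m$ with probability at most $2d\,e^{-c\eta^2n/M^2}$. This event is negligible because $\beta<1$.

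For the other terms, let $R=M+1$ and $\pi(g)=Rg/\max(R,\|g\|)$. The triangle inequality gives
$$\|\pi(g')-\pi(g)\|\le\frac{2R\,\|g'-g\|}{\max(R,\|g\|)}.$$
Since $\|g_{k+1}-g_k\|\le\gamma_{k+1}(1+\|g_k\|)$, the vectors $\Delta_k=(\pi(g_k)-\pi(g_{k+1}))/\gamma_{k+1}$ have norm at most $4R$.

For $k\in J$, both $g_k$ and $g_{k+1}$ lie in the ball of radius $R$, so $\Delta_k=(g_k-g_{k+1})/\gamma_{k+1}$. Summation by parts gives $\|\sum_{k=n_0}^n\Delta_k\|\le2R/\gamma_{n+1}$. On $\mathcal E$, we conclude that
$$\Big\|\sum_{k\in J}\Delta_k\Big\|\le\frac{2R}{\gamma_{n+1}}+4R\bar N=o(n).\qquad∎$$

### A.3 Upper bound

An *excursion* is a maximal interval of indices in $[0,n]$ on which $\|g_k\|>B/2$. Let $k_1<\dots<k_{N^*}$ be the high indices that belong to excursions meeting $[n_0,n]$.

**Lemma 4.** *For fixed $t>0$,*
$$\mathbb P\big(\mathcal E\cap\{N^*\ge tn^\beta\}\big)\le\exp\big(-(1-\beta+o(1))\,t\,s_n\big). \tag{10}$$
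*Moreover, on $\mathcal E$ and uniformly in $j\le N^*$,*
$$\|g_{k_j}\|\le B+(1+o(1))\sqrt{A_j}. \tag{11}$$

*Proof.* Call $k\le n$ *quiet* if $\|g_k\|>B/2$ and $|g_k(x_{k+1})|\le L$. Let $Q$ be the number of quiet indices.

*Step 1: on $\mathcal E$, we have $N^*\le(1+4/L)Q$.* Let $[p,q]$ be an excursion meeting $[n_0,n]$. It has at most $\bar N$ elements. If $\tau>0$, then $p>n_0-\bar N$. If $\tau=0$, then $B^2/4<V_p\le p^{1-\alpha}/(1-\alpha)$, so $p\ge cn^\beta(\log n)^{-6/(1-\alpha)}$. In both cases,
$$\gamma_{p+1}/\gamma_{q+1}\le1+\bar N/p\le L.$$

Consider $W_k=(V_k-B^2/2)_+$. We have $W_p=0$, because $V_p\le B^2/4+1$. For $k\in[p,q]$, inequality (4) shows that $W_{k+1}-W_k$ is

- at most $\gamma_{k+1}$ if $k$ is quiet;
- at most $0$ if $k$ is not quiet;
- at most $-\gamma_{k+1}L^2/4$ if $k$ is high and not quiet, since then $W_k>B^2/2\ge L^2/4$.

As $W_{q+1}\ge0$, the number of high non-quiet indices in $[p,q]$ is at most $4/L$ times the number of quiet ones. Summing over the excursions proves the claim.

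*Step 2: quiet indices are rare.* By (6), each visit to $\{\|g\|>B/2\}$ is quiet with conditional probability at most $2C_0L/B$. On $\mathcal E$ there are at most $\bar N$ visits. Let $l=\lceil tn^\beta/(1+4/L)\rceil$. A union bound over the ranks of the quiet visits gives
$$\mathbb P(\mathcal E\cap\{Q\ge l\})\le\Big(\frac{e\bar N}l\cdot\frac{2C_0L}B\Big)^l=\big(n^{-(1-\beta)+o(1)}\big)^l.$$
With Step 1, this proves (10).

*Step 3: size of the high iterates.* Go back from $k_j$ to the last index that is not high. Every later index up to $k_j$ is among $k_1,\dots,k_j$. By (4), $V_{k_j}\le B^2+\sum_{i\le j}a_{k_i}$. On $\mathcal E$ we have $k_i\ge\max(i,\,n_0-\bar N+i)$, so $a_{k_i}\le(1+o(1))a_{n_0+i}$ uniformly in $i$. This proves (11). ∎

*Proof of Theorem 1(i).* Take $0<r'<r$ and $0<\varepsilon<r-r'$. On $\mathcal G_\varepsilon\cap\{N^*<T(r')n^\beta\}$, relations (8) and (11) give
$$\|\bar g_n-g_*\|\le\varepsilon+r'+o(1)<r.$$
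By Lemma 3 and (10), the complement of this event has probability at most $e^{-(I(r')+o(1))s_n}$. Let $r'\uparrow r$. ∎

### A.4 Lower bound

Write $v=ru$ with $\|u\|=1$, and let $z\perp u$ be a noisy point. Decompose vectors as $h=h^uu+h^zz+h^\perp$, with $h^\perp$ orthogonal to $u$ and $z$. Fix $\varepsilon\le1/10$ so small that the patch
$$x=\xi u+\sqrt{1-\xi^2-\|x^\perp\|^2}\;z+x^\perp,\qquad|\xi|\le\varepsilon,\quad\|x^\perp\|\le\varepsilon,$$
lies in the neighborhood from the definition of a noisy point.

Let $N=\lceil T(r)n^\beta\rceil$. Define an auxiliary run $h_0,\dots,h_N$ of (2), started at $h_0=Bu$, which uses the observations and step-sizes of times $n_0+1,\dots,n_0+N$.

Given its current state $h$, put $\sigma=-1$ if $h^z>0$, and $\sigma=1$ otherwise. Call the next observation $(x,y)$, of time $k$, *good* if $x$ is in the patch and
$$\sigma y\ge1-\varepsilon,\qquad\sigma\langle h^\perp,x^\perp\rangle\le0,\qquad|h(x)-\kappa_k\sigma|\le\varepsilon.$$

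**Lemma 5.** *If the first $j\le N$ observations are good, then*
$$(1-3\varepsilon)A_j\le\|h_j\|^2-B^2\le A_j,\qquad|h_j^z|\le2,\qquad\|h_j^\perp\|^2\le8\varepsilon^2A_j,$$
$$h_j^u\ge\sqrt{(1-4\varepsilon)(B^2+A_j)}.$$
*If also $j<N$, the next observation is good with conditional probability at least $c_\varepsilon/b$, where $c_\varepsilon>0$ does not depend on $n$ or $j$.*

*Proof.* The bounds hold for $j=0$. Consider a good observation of time $k$. Its residual $e=y-h(x)$ satisfies $0<\sigma e<2$, and the update is $\gamma_kex$. We check the four bounds in turn.

- We have $y^2\ge1-2\varepsilon$, $|h(x)-\kappa_ky|\le3\varepsilon/2$ and $\gamma_k(2-\gamma_k)\le4a_k$. By (3), the increase of the squared norm lies between $a_k(1-2\varepsilon-9\varepsilon^2)\ge a_k(1-3\varepsilon)$ and $a_k$.
- The coordinate $h^z$ moves by less than $2$ in the direction $\sigma$, so it stays in $[-2,2]$.
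- The quantity $\|h^\perp\|^2$ changes by $2\gamma_ke\langle h^\perp,x^\perp\rangle+\gamma_k^2e^2\|x^\perp\|^2\le8\varepsilon^2a_k$.
- The first three bounds give $(h_j^u)^2\ge B^2-4+(1-3\varepsilon-8\varepsilon^2)A_j\ge(1-4\varepsilon)(B^2+A_j)$. Since $h^u$ moves by less than $2$, it stays positive.

For the probability, fix $x^\perp$ in the half-ball $\{\|x^\perp\|\le\varepsilon,\ \sigma\langle h^\perp,x^\perp\rangle\le0\}$. If $d=2$, take $x^\perp=0$. The bounds above imply $\|h^\perp\|\le h^u/2$, so
$$|h(x)-h^u\xi|\le2+\varepsilon h^u/2.$$
Since $h^u\ge B/2$, the map $\xi\mapsto h(x)$ on $[-\varepsilon,\varepsilon]$ takes every value in $[-1,1]$. Its Lipschitz constant is at most $h^u+2\le Cb$, by (8). The set of $\xi$ with $|h(x)-\kappa_k\sigma|\le\varepsilon$ therefore has length at least $2\varepsilon/(Cb)$.

Surface measure dominates Lebesgue measure in the coordinates $(\xi,x^\perp)$. Integrating over the half-ball, and using that $z$ is noisy, gives the claim. ∎

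*Proof of Theorem 1(ii).* All $N$ observations are good with probability at least
$$(c_\varepsilon/b)^N=e^{-(I(r)+o(1))s_n},$$
and this event is independent of $g_{n_0}$. Intersect it with $\{\|g_{n_0}\|\le M\}$, with $\mathcal G_\varepsilon$, and with $\{N^*\le(1+\varepsilon)N\}$. By Lemma 2, the first intersection costs a factor $1-2/n$ at most. By Lemma 3 and (10), the other two remove a probability of at most $e^{-((1+\varepsilon)I(r)+o(1))s_n}$. The resulting event still has probability at least $e^{-(I(r)+o(1))s_n}$.

On this event, Lemma 1 gives $\|g_{n_0+j}-h_j\|\le2B$. By Lemma 5,
$$\big\|g_{n_0+j}-\sqrt{A_j}\,u\big\|\le C\big(\varepsilon\sqrt{A_j}+B\big)\qquad(1\le j\le N),$$
and every index $n_0+j$ with $\varepsilon N\le j\le N$ is high. At most $2\varepsilon N$ other indices in $[n_0,n]$ are high, and by (11) their iterates have norm at most $Cb$.

Since $Nb\le Cm$, relation (8) and the definition of $\mathcal G_\varepsilon$ give
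$$\|\bar g_n-g_*-ru\|\le C\varepsilon+o(1),$$
where $C$ does not depend on $\varepsilon$. As $\varepsilon$ is arbitrarily small, this proves (ii). ∎

The last assertion of Theorem 1 follows. Part (i) gives the upper bound for closed sets and the lower bound at $v=0$. Part (ii) gives the lower bound at every other point.

## B. The dimension-free inequality

We may assume $v\ne0$. Write $\omega=\omega_n(v,t)$, and let $w_k=m^{-1}\mathbf 1\{k\ge n_0\}$. Define a sequence backwards in time by
$$u_n=w_nv,\qquad u_{k-1}=(I-\gamma x_k\otimes x_k)u_k+w_{k-1}v.$$
Thus $u_k$ depends only on $x_{k+1},\dots,x_n$.

With $\xi_k=y_k-g_*(x_k)$, we have $g_k-g_*=(I-\gamma x_k\otimes x_k)(g_{k-1}-g_*)+\gamma\xi_kx_k$. Taking the inner product with $u_k$ and summing over $k$ gives
$$\langle v,\bar g_n-g_*\rangle=-\langle u_0,g_*\rangle+\gamma\sum_{k=1}^n\xi_ku_k(x_k). \tag{12}$$

*Step 1: deterministic bounds.* Let $E_j=\|u_j\|^2+\gamma\sum_{k>j}u_k(x_k)^2$. We have
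$$\|(I-\gamma x_k\otimes x_k)u_k\|^2\le\|u_k\|^2-\gamma u_k(x_k)^2.$$
Combining this with $\|f+f'\|^2\le\|f\|^2+2\langle f',f+f'\rangle$ gives the first bound below. Combining it with the triangle inequality in $\mathcal H\oplus\mathbb R$ gives the second:
$$E_j\le\frac2m\sum_{k\ge j}|\langle v,u_k\rangle|,\qquad\sqrt{E_j}\le\sqrt{E_{j+1}}+\frac{\|v\|}m. \tag{13}$$

Set
$$U=\frac{28\,n\,\omega}{m\sqrt{\gamma t}},\qquad\lambda=\frac{\sqrt{\gamma t}}{2U}.$$
Choosing $f=\sqrt{\gamma t}\,v/\|v\|$ shows that $\omega\ge\sqrt{\gamma t}\,\|v\|/(n+1)$. Hence $U\ge\|v\|/m=\sqrt{E_n}$.

*Step 2: $E_0\le U^2$ with probability at least $1-e^{-t}$.* Since $e^{-s}\le1-\frac12\min(s,1)$ for $s\ge0$, we have $\mathbb Ee^{-f(x)^2}\le e^{-q(f)/2}$. The process
$$\exp\sum_{k>j}\Big(\tfrac12q(\lambda u_k)-\lambda^2u_k(x_k)^2\Big),\qquad j=n,n-1,\dots,0,$$
is therefore a supermartingale started at one. By the maximal inequality, it stays below $e^t$ with probability at least $1-e^{-t}$. We work on this event.

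Suppose that some $E_j$ exceeds $U^2$, and take the largest such $j$. By (13), $E_k\le4U^2$ for all $k\ge j$. Thus $\|\lambda u_k\|^2\le\gamma t$ for $k\ge j$, and $\lambda^2\sum_{k>j}u_k(x_k)^2\le t$. The bound on the supermartingale then gives $\sum_{k\ge j}q(\lambda u_k)\le4t+1\le5t$. By the definition of $\omega$,
$$\lambda\sum_{k\ge j}|\langle v,u_k\rangle|\le\omega\sum_{k\ge j}\Big(1+\frac nt\,q(\lambda u_k)\Big)\le7n\omega.$$
Now (13) yields $E_j\le14n\omega/(m\lambda)=U^2$, a contradiction.

*Step 3: conclusion.* Given all the inputs, the $\xi_k$ are independent and centered, and each lies in an interval of length $2$. By Hoeffding's inequality, the last term of (12) is at most $\sqrt{2t\gamma E_0}$ in absolute value, with probability at least $1-2e^{-t}$. The first term is at most $\sqrt{E_0}\,\|g_*\|$ in absolute value. Step 2 and $m\ge(1-\tau)n$ complete the proof of Theorem 2. ∎

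## C. Warm restarts

Fix a cycle of large length $P$, and write $h_j=g_{P+j}$. It suffices to show that $\mathbb P(\|h_P-g_*\|\ge r)\le e^{-cP}$.

Let $s_0$ be a large power of two, depending only on $\rho$ and $r$. Let $S$ be the largest power of two with $e^S\le P$. For large $P$, we have $S\ge s_0$.

*Step 1: large steps remove excursions.* We show successively, for $s=2S,S,S/2,\dots,s_0$, that
$$\|h_{P/s}\|^2\le2e^{2s}, \tag{14}$$
at a cost of probability at most $e^{-P/32}$ for each $s$. For $s=2S$, this follows from $\|h_j\|^2\le2P\le2e^{2S}$.

Let $s\le S$, and assume (14) for $2s$. On the interval $J=(P/2s,\,P/s]$, the step-sizes lie between $e^s/P$ and $e^{2s}/P$, so their sum is at most $e^{2s}$. Call $j\in J$ *weak* if
$$|h_{j-1}(x_{P+j})|<e^{-s/4}\|h_{j-1}\|.$$
By (6) and a union bound, the probability that at least half of $J$ is weak is at most
$$2^{|J|}\big(C_0e^{-s/4}\big)^{|J|/2}=\big(4C_0e^{-s/4}\big)^{P/4s}\le e^{-P/32},$$
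provided $4C_0\le e^{s_0/8}$. Suppose that this does not happen.

If $\|h_j\|^2\le e^{2s}$ for some $j\in[P/2s,\,P/s]$, then (14) follows from (4). Otherwise, (4) and $\log(1+t)\le t$ give
$$\log\frac{\|h_{P/s}\|^2}{\|h_{P/2s}\|^2}\le\sum_{j\in J}\gamma_{P+j}\Big(2e^{-2s}-\frac{h_{j-1}(x_{P+j})^2}{2\|h_{j-1}\|^2}\Big)\le2-\frac{e^{s/2}}{8s}.$$
For large $s_0$, the right-hand side is at most $-2s$, and (14) follows again.

*Step 2: small steps follow the mean.* Let $j_0=P/s_0$. Condition on $\mathcal F_{P+j_0}$, on the event that (14) holds for $s_0$. The remaining step-sizes are at most $e^{s_0}/P$, so $\|h_j\|^2\le3e^{2s_0}$ for all $j\ge j_0$. Those with $j_0<j\le2j_0$ sum to at least $e^{s_0/2}/s_0$.

With the martingale differences of (9), and $\Pi_j=\prod_{j<i\le P}(I-\gamma_{P+i}\Sigma)$, we have
$$h_P-g_*=\Pi_{j_0}(h_{j_0}-g_*)+\sum_{j_0<j\le P}\gamma_{P+j}\,\Pi_jD_{P+j}.$$
The first term has norm at most
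$$\big(2e^{s_0}+\|g_*\|\big)\exp\big(-\lambda_{\min}(\Sigma)\,e^{s_0/2}/s_0\big),$$
which is below $r/2$ for large $s_0$. The second is a sum of martingale differences bounded by $C(s_0)/P$. By Azuma's inequality, its norm is below $r/2$ except with probability $2d\,e^{-cP}$.

Step 1 involves $O(\log\log P)$ values of $s$, so a union bound proves Theorem 3. ∎

## D. Two changes of measure

In this appendix we assume (A1)–(A3). The step-sizes are arbitrary in $(0,1]$, and $\hat g=\sum_{k=0}^nw_kg_k$, with deterministic weights $w_k\ge0$ summing to one. Lemma 1 gives $\|\hat g\|\le\sqrt n$. Empty products equal one.

The first lemma feeds the algorithm two nearby inputs with opposite labels. In trying to fit both, the iterate becomes large.

**Lemma 6.** *There are constants $b_0,C_1$, depending only on $\rho$, with the following property. Let $b\ge b_0$ and $0\le p<p'\le q\le n$ satisfy*
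$$\sum_{p<k\le p'}\gamma_k\ge b^2,\qquad W:=\sum_{k=p'}^nw_k\prod_{q<i\le k}(1-\gamma_i)\ge\frac{C_1}b.$$
*Then, with $G=\sum_{p<k\le q}\gamma_k$,*
$$\operatorname{Err}(\hat g)\ge n^{-C_1}\,G^{-C_1(q-p)}.$$

*Proof. The two inputs.* Let $\phi=z'(0)/\|z'(0)\|$. For small $s>0$ we have $\phi(z(s))\ne\phi(z(0))$, and both points lie in $\mathcal S$. Hence $\|\phi\|_{L_2}>0$. Put
$$z_0=z(0),\qquad z_1=z\big(1/(b\|z'(0)\|)\big),\qquad h=\|z_1-z_0\|,\qquad e=\frac{z_1-z_0}h.$$
For $b_0\ge9$ large enough, we have $1/(2b)\le h\le2/b$ and $\|e\|_{L_2}\ge\|\phi\|_{L_2}/2$. Since $z_0$ and $z_1$ are unit vectors, the operator $\Sigma_0=\frac12(z_0\otimes z_0+z_1\otimes z_1)$ satisfies $\Sigma_0e=\frac{h^2}4e$.

*The modified law.* Let $r=G^{-2}$. For $\sigma=\pm1$, let $Q_\sigma$ be the equal mixture of $\rho$ conditioned on $\{\|x-z_1\|\le r,\ y=\sigma\}$ and $\rho$ conditioned on $\{\|x-z_0\|\le r,\ y=-\sigma\}$. Then
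$$\rho\ge c_0r^DQ_\sigma,\qquad\big\|\mathbb E_{Q_\sigma}[yx]-\sigma he/2\big\|\le r,\qquad\big\|\mathbb E_{Q_\sigma}[x\otimes x]-\Sigma_0\big\|_{\rm op}\le2r.$$
Under $\mathbb P^\sigma$, draw the observations of times in $(p,q]$ from $Q_\sigma$ and the others from $\rho$, all independently.

*The mean trajectory.* Define
$$\zeta_k=\frac2h\Big(1-\prod_{p<i\le\min(k,q)}\big(1-\gamma_ih^2/4\big)\Big)\prod_{q<i\le k}(I-\gamma_i\Sigma)\,e.$$
Then $\|\zeta_k\|\le4b$, and $\zeta_k=\zeta_{k-1}-\gamma_k(\Sigma_0\zeta_{k-1}-he/2)$ for $p<k\le q$. Let $d_k=\mathbb E^\sigma g_k-\sigma\zeta_k$. Taking expectations in (2) shows the following.

- For $k\le p$, we have $\|d_k\|\le2\|g_*\|$.
- For $p<k\le q$, we have $\|d_k\|\le\|d_{k-1}\|+\gamma_kr(1+8b)$. The total increase is at most $9b/G\le1$.
- For $k>q$, we have $d_k-g_*=(I-\gamma_k\Sigma)(d_{k-1}-g_*)$.

Thus $\|d_k\|\le C_*:=4\|g_*\|+1$ for all $k$. With $Z=\sum_kw_k\zeta_k$, we obtain $\|\mathbb E^\sigma\hat g-\sigma Z\|\le C_*$.

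*The wrong sign.* We have $Z=\Phi(\Sigma)e$ for a polynomial $\Phi$. On $[0,1]$, every index $k$ contributes a nonnegative amount to $\Phi$. Keeping only the indices $k\ge p'$ gives $\Phi\ge(1-\exp(-1/16))\,bW$ on $[0,1]$. By the spectral theorem,
$$\|Z\|_{L_2}^2=\langle e,\Phi(\Sigma)^2\Sigma e\rangle\ge c\,(bW)^2\|\phi\|_{L_2}^2\ge(C_*+1)^2+1,$$
once $C_1$ is large enough. Since $\|Z\|_\infty\le4b\le4\sqrt n$, the set $\{x\in\mathcal S:|Z(x)|\ge C_*+1\}$ has mass at least $1/(16n)$.

For $x$ in this set, choose $\sigma$ with $\sigma Z(x)g_*(x)<0$. The variable $Y=\operatorname{sign}(g_*(x))\,\hat g(x)$ satisfies $\mathbb E^\sigma Y\le-1$ and $Y\ge-\sqrt n$. Hence $\mathbb P^\sigma(Y<0)\ge n^{-1/2}$. Returning to $\mathbb P$ and using (5) gives
$$\operatorname{Err}(\hat g)\ge\frac{\delta\,\big(c_0G^{-2D}\big)^{q-p}}{16\,n^{3/2}}.$$
Since $n\ge G\ge81$, enlarging $C_1$ absorbs the constants. ∎

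The second lemma handles estimators that are essentially determined by the first observations.

**Lemma 7.** *There are $c_2,C_2>0$, depending only on $\rho$ and $\gamma_1$, with the following property. Let $w_0=0$ and $1\le q\le n$. If $\sum_{k>q}w_k\le c_2$ or $\sum_{q<k\le n}\gamma_k\le c_2$, then*
$$\operatorname{Err}(\hat g)\ge e^{-C_2q}/\sqrt n.$$

*Proof.* There is a set $\mathcal S_0$ of positive mass on which $|g_*|\le1-c$ for some $c>0$. Otherwise $|g_*|=1$ on $\mathcal S$, and by continuity only one label would occur near $z(0)$, contrary to (A3).

Let $Q$ be the law under which $x\sim\rho_X(\cdot\,|\mathcal S_0)$ and $y=\pm1$ has conditional mean $-g_*(x)$. Then $Q\le C\rho$. Let $\Sigma_Q=\mathbb E_Q[x\otimes x]$ and $\eta=\frac12\gamma_1\|\Sigma_Qg_*\|^2$. We have $\eta>0$, because $\langle g_*,\Sigma_Qg_*\rangle\ge\delta^2$.

Draw the first $q$ observations from $Q$ and the others from $\rho$, and let $\mu_k$ be the resulting mean of $g_k$. For $1\le k\le q$,
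$$\mu_k=-\Big(I-\prod_{i\le k}(I-\gamma_i\Sigma_Q)\Big)g_*,\qquad\text{so}\qquad\langle g_*,\Sigma_Q\mu_k\rangle\le-2\eta.$$
For $k>q$, we have $\mu_k-g_*=\prod_{q<i\le k}(I-\gamma_i\Sigma)(\mu_q-g_*)$. Therefore
$$\|\mu_k-\mu_q\|\le2\|g_*\|\min\Big(1,\sum_{q<i\le k}\gamma_i\Big).$$

With $c_2=\eta/(2\|g_*\|^2)$, either hypothesis gives $\sum_kw_k\langle g_*,\Sigma_Q\mu_k\rangle\le-\eta$. The left-hand side is the mean of $g_*(x)\hat g(x)$ for an independent test point $x\sim\rho_X(\cdot\,|\mathcal S_0)$. This variable is at least $-\sqrt n$, so it is negative with probability at least $\eta/\sqrt n$. Returning to $\rho$ costs a factor $C^{q+1}$, and (5) concludes the proof. ∎

## E. Classification error

### E.1 Proof of Theorem 4

*Part (i).* The upper bound follows from (5) and Theorem 1(i).

For the lower bound, let $\sigma=\operatorname{sign}g_*(x_0)$ and $v=-\sigma(\delta+3\varepsilon)x_0$. On a fixed neighborhood of $x_0$, which has positive mass, we have $\sigma g_*>0$ and $\sigma(g_*+v)\le-2\varepsilon$. If $\|\bar g_n-g_*-v\|<\varepsilon$, then $\bar g_n$ has the wrong sign on this whole neighborhood. By (5) and Theorem 1(ii),
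$$\liminf_{n\to\infty}\frac1{s_n}\log\operatorname{Err}(\bar g_n)\ge-I(\delta+3\varepsilon).$$
Let $\varepsilon\downarrow0$.

*Part (ii), lower bound.* Let $b=(2C_1n)^{1/3}$ and $N=\lceil b^2/\gamma\rceil$. Apply Lemma 6 with $p=n-2N$, $p'=n-N$ and $q=n$. For large $n$,
$$W\ge N/m\ge b^2/(2n)=C_1/b.$$
Since $G\le n$, we obtain $\operatorname{Err}(\bar g_n)\ge n^{-C_1(1+2N)}$, and $N=O(n^{2/3})$.

*Part (ii), upper bound.* Let $\|f\|^2\le\gamma t\le t$, and put $F=\|f\|_\infty$. Then $\|f\|_{L_2}^2\le\max(1,F^2)\,q(f)$. By (A5),
$$F\le C_\infty\,q(f)^{1/3}t^{1/6}\quad\text{if }F\le1,\qquad F\le C_\infty^3\,q(f)\,t^{1/2}\quad\text{if }F>1.$$
For $\theta\in[0,1]$, we have $q(f)^\theta\le(t/n)^\theta\big(1+\frac ntq(f)\big)$. Thus, for all $x\in\mathcal S$,
$$\omega_n(x,t)\le C_\infty\frac{t^{1/2}}{n^{1/3}}+C_\infty^3\frac{t^{3/2}}n.$$
Take $t=cn^{2/3}$ with $c$ small. For large $n$, Theorem 2 gives $\mathbb P(|\bar g_n(x)-g_*(x)|\ge\delta)\le3e^{-t}$ for every $x\in\mathcal S$. Integrating over $x$ and applying (5) proves the claim, after decreasing $c$. ∎

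### E.2 Proof of Theorem 5

Part (ii) follows from (5) and Theorem 3 with $r=\delta$.

For part (i), suppose that $\operatorname{Err}(\hat g_n)\le e^{-\eta n}$ for some $\eta>0$ and all large $n$. Fix $0<\varepsilon<\min(1,\eta/C_2)$. Lemma 7 with $q=\lfloor\varepsilon n\rfloor$ shows that, for all large $n$,
$$\sum_{k>\varepsilon n}w_{n,k}>c_2\qquad\text{and}\qquad\sum_{\varepsilon n<k\le n}\gamma_k>c_2. \tag{15}$$
In particular, $\sum_k\gamma_k=\infty$. We distinguish two cases.

*Case 1: $K=\sup_kk\gamma_k<\infty$.* Take $p'=q=\lfloor\varepsilon n\rfloor$. Since $\prod_{q<i\le n}(1-K/i)\to\varepsilon^K$, relation (15) gives $W\ge c_2\varepsilon^{2K}$ for large $n$. Put
$$b=\max\big(b_0,\ C_1\varepsilon^{-2K}/c_2\big).$$
For large $n$, there is a largest $p\ge0$ with $\sum_{p<k\le q}\gamma_k\ge b^2$, and then $G\le b^2+1$. Lemma 6 yields
$$\eta\le C_1\,\varepsilon\log(b^2+1).$$
The right-hand side tends to zero with $\varepsilon$, a contradiction.

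*Case 2: $n\gamma_n\to\infty$ along a subsequence.* We work along this subsequence. By monotonicity, the sets
$$J_i=\{k:\ \varepsilon n<k\le n,\ \ 2^i\le n\gamma_k<2^{i+1}\}$$
are intervals, and they are empty unless $n\gamma_n/2<2^i\le n$. By (15), some $J_i$ has total weight at least $c_2/(2i^2)$. Its index $i=i(n)$ tends to infinity.

Cut $J_i$ into at most $2\cdot2^{i/4}$ intervals, each with at most $\lceil n2^{-i/4}\rceil$ elements. One of them, say $(p',q]$, has weight at least $c_22^{-i/4}/(4i^2)$. With $b=2^{i/3}$, we obtain
$$bW\ge\frac{c_2\,2^{i/12}}{4i^2}\longrightarrow\infty.$$

All step-sizes up to time $q$ are at least $2^i/n$, and $p'\ge\lfloor\varepsilon n\rfloor\ge\lceil n2^{-i/3}\rceil$ for large $n$. Hence there is a largest $p\ge0$ with $\sum_{p<k\le p'}\gamma_k\ge b^2$, and it satisfies $p'-p\le\lceil n2^{-i/3}\rceil$. It follows that
$$q-p\le4n2^{-i/4},\qquad G\le b^2+1+2^{i+1}\le2^{i+2}.$$
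Lemma 6 now gives
$$\operatorname{Err}(\hat g_n)\ge n^{-C_1}\exp\big(-4C_1(i+2)\,2^{-i/4}\,n\big)=e^{-o(n)},$$
a contradiction. ∎
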